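\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Shell}{\texttt{ShellMean}}

\begin{document}

\title{Instance-optimal Private Mean Estimation\\ Without Quantiles or Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Liang and Yi showed that the mean of $n$ integer vectors can be released under
concentrated differential privacy with an error proportional to the diameter of the data,
rather than to the size of the universe. Their proof and its successors first find a ball
around the data, using private quantiles or private counting tests, and then clip or trim
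the data to that ball. This paper gives a proof that needs neither step. It consists of
one lemma, about a single use of the Gaussian mechanism, and one recursion. The resulting
bound is also sharper than the original one.
\end{abstract}

\section{Introduction}

A differentially private estimate of a mean has to hide the contribution of any point that
could have been in the dataset. If the noise is calibrated to the whole universe, it can be
far larger than the spread of the points that are actually there. One would like the error
to depend on that spread, even when neither the spread nor the location of the data is
known in advance.

Let $\U=\{0,1,\dots,u\}$ with $u\ge 2$, and let $\D=(x_1,\dots,x_n)$ consist of points of
$\U^d$. Writing $\|\cdot\|$ for the $\ell_2$ norm, the mean and the diameter of $\D$ are
\[
f(\D)=\frac1n\sum_{i=1}^n x_i,\qquad w(\D)=\max_{i,j}\|x_i-x_j\|.
\]
The main theorem of Huang, Liang and Yi \cite[Theorem 3.3]{hly} provides a $\rho$-zCDP
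mechanism (see Section~\ref{sec:prelim}) whose error, with probability $1-\beta$, is
\begin{equation}\label{eq:hly}
O\!\left(\Big(\sqrt{d/\rho}+\tau\Big)\sqrt{\log\tfrac{nd}{\beta}}\right)\cdot\frac{w(\D)}{n},
\qquad\text{where }\ \tau=\sqrt{\log(du)\log\tfrac{d\log(du)}{\beta}\Big/\rho},
\end{equation}
as soon as $n$ is at least a large enough constant times $\tau\sqrt d$. The mechanism runs
in $\tilde O(nd)$ time. We prove all of these guarantees with a different mechanism, which
is simpler both to state and to analyze.

\subsection{Instance Optimality}

The scale $w(\D)/n$ comes from the following benchmark of \cite{hly}. An \emph{in-neighbor}
of $\D$ is obtained by overwriting one point of $\D$ with a copy of another. Let
$\mathcal R_{\text{in-nbr}}(\D)$ be the infimum of all $\xi$ for which some private
mechanism, possibly tailored to $\D$, has error at most $\xi$ with probability $2/3$ on
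$\D$ and on each of its in-neighbors. For small privacy parameters,
$\mathcal R_{\text{in-nbr}}(\D)=\Omega(w(\D)/n)$. A mechanism with error
$\gamma\cdot w(\D)/n$ on every $\D$ is therefore \emph{instance-optimal}, with optimality
ratio $O(\gamma)$.

\subsection{Our Results}

Our mechanism repeats one step. Given any center $c$, group the vectors $x_i-c$ into dyadic
shells by length, add Gaussian noise to the sum of each shell, and ignore the sums that are
no larger than the noise. Empty shells then contribute nothing, and the errors of the
others form a geometric series. So the error is a small fraction of the distance from $c$
to the farthest data point, although this distance is never estimated. Now move $c$ to the
estimate. This halves the distance until it is at most $4w(\D)$, and keeps it there
afterwards. A fixed number of steps thus suffices.

With $L=O(\log(du))$, Theorem~\ref{thm:main} gives error
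\[
O\!\left(\sqrt{\frac{d+\log(L/\beta)}{\rho}}\right)\cdot\frac{w(\D)}{n}
\qquad\text{for}\qquad
n=\Omega\!\left(\sqrt{\frac{L\,(d+\log(L/\beta))}{\rho}}\right).
\]
This implies \eqref{eq:hly} over its whole range of parameters (Corollary~\ref{cor:hly}).
The complete proof is in Section~\ref{sec:method}. The only results it quotes are the
privacy of the Gaussian mechanism and the composition rule.

The last two sections are complements and are not needed for that proof.
Section~\ref{sec:lb} shows that the factor $\sqrt{(d+\log\log u)/\rho}$ obtained for
constant $\beta$ is asymptotically the best possible, and Section~\ref{sec:local} treats
the local model.

\subsection{Related Work}

The proof in \cite{hly} has four stages: a randomized Hadamard rotation, a private median
in each coordinate, a private quantile of the norms, and a clipped mean. It needs a
concentration bound for the rotation, a rank-error analysis of noisy binary search, and a
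bias--variance analysis of clipping. Aum\"uller, Lebeda, Nelson and Pagh
\cite[Theorem 6.1]{plan} simplified this by showing that the bound can be matched, in
expectation, without the rotation. They keep the other three stages. We use none of the
four.

Moving the center to a noisy mean and repeating is the idea of \texttt{COINPRESS}
\cite{coinpress}, where the scale of the data is known; see also
\cite[Appendix A]{meb}. Sopa, Avella Medina and Rush \cite[Theorem 3.1]{sopa} handle an
unknown scale, and theirs is the closest result to ours. Specialized to our setting with
$w(\D)>0$, it gives error $O(\sqrt{(d+L\log(L/\beta))/\rho})\cdot w(\D)/n$ under the same
condition on $n$ as above. So neither that condition nor the removal of the factor
$\sqrt{\log(nd/\beta)}$ is new. Their algorithm maintains a shrinking ball and tests it in
each round with a noisy count. When a test fails, it stops, returns to the previous ball,
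and takes a trimmed average with a safeguarded denominator. Our algorithm has no radius to
maintain, no counts, no stopping time and no data-dependent denominator, and our analysis
never has to bound the number of points left out. \texttt{FriendlyCore} \cite{friendly}
also adapts to the diameter, but under approximate notions of privacy.

The dyadic shells come from Dong, Luo, Fanti, Shi and Yi \cite[Section 5]{shuffle}. To sum
nonnegative integers in the shuffle model, they split the domain into dyadic intervals,
observe that the noise adds up geometrically, and use a threshold to find the last interval
worth keeping. Their error is proportional to the largest input rather than to the
diameter, and they treat vectors coordinate by coordinate after a rotation.
Lemma~\ref{lem:shell} is a Euclidean version of their idea. Keeping or dropping a noisy
block according to its norm is classical in statistics \cite{block}, and Joseph and Kulesza
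\cite{joseph} select a clipping bound by a similar comparison of a vector sum with the
noise level. For vector sums, an error proportional to the largest norm with only a
$\log\log u$ dependence on the universe appears in \cite{dsy}.

What this paper adds is the observation that the shell estimator, fed its own output, is
the whole algorithm: one inequality both locates the data and bounds the final error.

\section{Preliminaries}\label{sec:prelim}

Two datasets of size $n$ are \emph{neighbors} if they differ in one entry. In asymptotic
statements, including the definition of $\tau$, logarithms are taken to be at least $1$.

\begin{definition}[zCDP \cite{bs}]
A mechanism $M$ is $\rho$-zCDP if $D_\alpha(M(\D)\,\|\,M(\D'))\le\rho\alpha$ for all
neighbors $\D,\D'$ and all $\alpha>1$, where
$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathsf E_Q[(dP/dQ)^\alpha]$.
\end{definition}

\begin{lemma}[Gaussian Mechanism \cite{bs}]\label{lem:gauss}
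If a vector-valued function $S$ satisfies $\|S(\D)-S(\D')\|\le\Delta$ for all neighbors,
then $S(\D)+\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is $\Delta^2/(2\sigma^2)$-zCDP.
\end{lemma}

\begin{lemma}[Composition \cite{bs}]\label{lem:comp}
Suppose $M_1,\dots,M_T$ are run in turn, and $M_t$ is $\rho_t$-zCDP for every fixed value
of the earlier outputs. Then any function of their outputs is $(\sum_t\rho_t)$-zCDP.
\end{lemma}

\section{Our Method}\label{sec:method}

Fix $\rho>0$ and $0<\beta<1$. Let $L$ be the least integer with $2^L>u\sqrt d$, so that
\begin{equation}\label{eq:grid}
1\le\|x-x'\|<2^L\qquad\text{for all distinct }x,x'\in\U^d,
\end{equation}
and set
\[
\lambda=\sqrt{2d+4\ln\frac{L(L+1)}{\beta}}.
\]
For a center $c\in\U^d$, let $r(c)=\max_i\|x_i-c\|$. This quantity appears only in the
analysis.

\subsection{Shell-Mean Estimator}

Given $c\in\U^d$, define the rescaled shell sums
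\[
S_k=2^{-k}\sum_{i:\ 2^{k-1}\le\|x_i-c\|<2^k}(x_i-c),\qquad k=1,\dots,L.
\]
By \eqref{eq:grid}, every $x_i\ne c$ lies in exactly one shell, so
$f(\D)=c+\frac1n\sum_k2^kS_k$. Given a noise level $\sigma>0$, draw independent
$g_1,\dots,g_L\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and put $Y_k=S_k+\sigma g_k$. The
estimator is
\[
\Shell(c,\sigma)=c+\frac1n\sum_{k=1}^L2^k\hat S_k,
\qquad\text{where}\quad
\hat S_k=\begin{cases}Y_k&\text{if }\|Y_k\|>\sigma\lambda,\\
\mathbf 0&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:shell}
For every $c\in\U^d$, $\Shell(c,\sigma)$ is $(2/\sigma^2)$-zCDP. Whenever
$\|g_k\|\le\lambda$ for all $k$,
\[
\|\Shell(c,\sigma)-f(\D)\|\le\frac{8\sigma\lambda}{n}\,r(c).
\]
\end{lemma}

\begin{proof}
Each $x_i$ adds a vector of norm at most $1$ to $(S_1,\dots,S_L)\in\mathbb R^{dL}$, so
privacy follows from Lemma~\ref{lem:gauss} with $\Delta=2$.

For every $k$ we have $\|\hat S_k-S_k\|\le\|\hat S_k-Y_k\|+\|Y_k-S_k\|\le2\sigma\lambda$.
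If $2^k>2r(c)$, then shell $k$ is empty, so $\|Y_k\|\le\sigma\lambda$ and
$\hat S_k=S_k=\mathbf 0$. The error is therefore at most
\[
\frac{2\sigma\lambda}{n}\sum_{k\ge1:\ 2^k\le2r(c)}2^k\le\frac{8\sigma\lambda}{n}\,r(c).
\qedhere
\]
\end{proof}

\subsection{Iterated Shell-Mean Estimator}

To replace $r(c)$ by $w(\D)$, we use each estimate as the next center.

\begin{algorithm}[htbp]
\caption{Iterated Shell-Mean Estimator}\label{alg:main}
\begin{algorithmic}[1]
\STATE $c_0\leftarrow\mathbf 0$
\FOR{$t=1,\dots,L$}
\STATE $y_t\leftarrow\Shell(c_{t-1},\,2\sqrt{L/\rho})$
\STATE $c_t\leftarrow$ a point of $\U^d$ nearest to $y_t$ (round each coordinate into $\U$)
\ENDFOR
\RETURN $\Shell(c_L,\,2/\sqrt\rho)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is $\rho$-zCDP. If $n\ge128\lambda\sqrt{L/\rho}$, then for every
$\D$, with probability at least $1-\beta$, its $\ell_2$ error is at most
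\[
\frac{64\lambda}{\sqrt\rho}\cdot\frac{w(\D)}{n}.
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:shell} and~\ref{lem:comp}, the total privacy cost is
$L\cdot\frac{\rho}{2L}+\frac\rho2=\rho$.

The algorithm draws $L(L+1)$ standard Gaussian vectors $g$. Since
$\mathsf E[e^{\|g\|^2/4}]=2^{d/2}$, Markov's inequality gives
$\Pr[\|g\|>\lambda]\le2^{d/2}e^{-\lambda^2/4}\le\frac{\beta}{L(L+1)}$. So with probability
at least $1-\beta$ all of them have norm at most $\lambda$. Assume this from now on, and
write $w=w(\D)$.

Lemma~\ref{lem:shell} and the condition on $n$ give $\|y_t-f(\D)\|\le r(c_{t-1})/8$. Every
data point $x_i$ satisfies $\|f(\D)-x_i\|\le w$ by convexity, and
$\|c_t-y_t\|\le\|x_i-y_t\|$ because $x_i\in\U^d$. Hence
\[
r(c_t)\le2\max_i\|y_t-x_i\|\le2w+\frac{r(c_{t-1})}{4}
\le\max\Big\{4w,\ \frac{r(c_{t-1})}{2}\Big\}.
\]
As $r(c_0)<2^L$, after $L$ rounds either $r(c_L)\le4w$ or $r(c_L)<1$. In the latter case
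$r(c_L)=0$ by \eqref{eq:grid}, so $r(c_L)\le4w$ in both cases. Lemma~\ref{lem:shell},
applied to the last call, now bounds the error by $\frac{16\lambda}{n\sqrt\rho}\cdot4w$.
\end{proof}

The theorem of Huang, Liang and Yi follows by comparing parameters.

\begin{corollary}\label{cor:hly}
Let $\tau$ be as in \eqref{eq:hly}. There is an absolute constant $K$ such that, for
$n\ge K\tau\sqrt d$, the $\rho$-zCDP Algorithm~\ref{alg:main} has $\ell_2$ error
$O(\sqrt{d/\rho}+\tau)\cdot w(\D)/n$ with probability at least $1-\beta$. In particular, it
achieves \eqref{eq:hly}.
\end{corollary}

\begin{proof}
Put $\ell=\log\frac{d\log(du)}{\beta}\ge1$, so that $\tau^2=\ell\log(du)/\rho$. We have
$L=O(\log(du))$ and $\lambda^2=O(d+\ell)$. Thus $\lambda^2/\rho=O(d/\rho+\tau^2)$, and
$\lambda^2L/\rho=O(d\tau^2)$ because $d+\ell\le2d\ell$.
\end{proof}

\begin{remark}
A call to $\Shell$ makes one pass over the data and draws $dL$ Gaussians. The algorithm
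therefore runs in $O((n+L)dL)=\tilde O(nd)$ time, and it has no parameter to tune.
\end{remark}

\section{Lower Bounds}\label{sec:lb}

We first reprove the lower bound on $\mathcal R_{\text{in-nbr}}$ from \cite{hly}, in its
zCDP form, and then show that the coefficient of $w(\D)/n$ in Theorem~\ref{thm:main} has
the right order. Both arguments use group privacy \cite[Proposition 1.9]{bs}: if $M$ is
$\rho$-zCDP and $\D,\D'$ differ in at most $m$ entries, then
$D_2(M(\D')\|M(\D))\le2\rho m^2$. By the Cauchy--Schwarz inequality, every event $E$ then
satisfies
\begin{equation}\label{eq:group}
\Pr[M(\D')\in E]^2\le e^{2\rho m^2}\Pr[M(\D)\in E].
\end{equation}

\begin{theorem}[cf.\ {\cite[Theorem 4.1]{hly}}]
For $\rho$-zCDP mechanisms with $\rho\le1/8$, we have
$\mathcal R_{\text{in-nbr}}(\D)\ge w(\D)/(2n)$.
\end{theorem}

\begin{proof}
Obtain $\D'$ by overwriting one point of a farthest pair in $\D$ with the other, so that
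$\|f(\D)-f(\D')\|=w(\D)/n$. Suppose $M$ has error at most $\xi<w(\D)/(2n)$ with probability
$2/3$ on both datasets. Taking $E$ to be the closed ball of radius $\xi$ around $f(\D')$ in
\eqref{eq:group} gives $4/9\le e^{1/4}/3$, which is false.
\end{proof}

The next proof combines the usual packing of the hypercube with a packing of scales. Dong
and Yi \cite{universal} used the latter to prove a $\log\log u$ lower bound in one
dimension under pure differential privacy.

\begin{theorem}
If a $\rho$-zCDP mechanism $M$ has error at most $\gamma\cdot w(\D)/n$ with probability
$2/3$ on every $\D\in(\U^d)^n$, then
\[
2\rho(8\gamma+1)^2\ge d/8+\ln\log_2u-2.
\]
\end{theorem}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $d/4$ covers at most an $e^{-d/8}$
fraction of $\{1,2\}^d$. Greedy selection thus gives $Z\subseteq\{1,2\}^d$ with
$|Z|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. Let $J\ge1$ be the largest
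integer with $2\cdot4^{J-1}\le u$. Then $u<8^J$, so $J\ge\frac13\log_2u$. Let
\[
V=\{4^jz: z\in Z,\ 0\le j<J\}\subseteq\U^d.
\]
Two distinct points $4^jz$ and $4^{j'}z'$ of $V$ with $j\ge j'$ are at distance at least
$4^j\sqrt d/2$, and both have norm at most $2\cdot4^j\sqrt d$. So the open balls $B_v$ of
radius $\|v\|/8$ around the points $v\in V$ are disjoint.

Let $m=\min\{n,\lfloor8\gamma\rfloor+1\}$, and let $\D_v$ consist of $m$ copies of $v$ and
$n-m$ zeros. With probability $2/3$,
\[
\Big\|\frac nmM(\D_v)-v\Big\|\le\frac{\gamma\,w(\D_v)}{m}<\frac{\|v\|}{8},
\]
since either $m=n$ and $w(\D_v)=0$, or $m>8\gamma$ and $w(\D_v)=\|v\|$. Apply
\eqref{eq:group} with $\D'=\D_v$, $E=\frac mnB_v$ and $\D$ the all-zero dataset. Summing
over $v$ gives $\frac49|V|\le e^{2\rho m^2}$. The claim follows from
$|V|\ge\frac13e^{d/8}\log_2u$ and $\ln(27/4)<2$.
\end{proof}

For $\rho\le1$ and $d+\log\log u$ above an absolute constant, this says that
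$\gamma=\Omega(\sqrt{(d+\log\log u)/\rho})$. For $\beta=1/3$ we have
$\lambda^2=O(d+\log\log u)$, so Theorem~\ref{thm:main} matches it up to a constant factor.

\section{Extension to the Local Model}\label{sec:local}

In the local model, user $i$ holds $x_i$, and the messages of each user must by themselves
be $\rho$-zCDP. Since $\Shell$ reads the data only through one sum, each user can send
their own contribution to $(S_1,\dots,S_L)$ plus
$\mathcal N(\mathbf 0,\sigma^2\mathbf I_{dL})$. The aggregator adds the messages, applies
the threshold $\sigma\lambda\sqrt n$ in place of $\sigma\lambda$, and announces the next
center.

\begin{theorem}
This $(L+1)$-round protocol is $\rho$-zCDP in the local model. If
$n\ge128^2\lambda^2L/\rho$, its $\ell_2$ error is at most $64\lambda\,w(\D)/\sqrt{\rho n}$
with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Each message is $(2/\sigma^2)$-zCDP by Lemma~\ref{lem:gauss}, and these costs add up to
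$\rho$ as before. The aggregated noise has standard deviation $\sigma\sqrt n$, so the
output is distributed as that of Algorithm~\ref{alg:main} run with $\rho/n$ in place of
$\rho$. Now apply Theorem~\ref{thm:main}.
\end{proof}

The local protocol of \cite{hly} uses only three rounds, so this one does not replace it
when interaction is costly.

\end{document}
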